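\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\Z{\mathbb{Z}}
\newcommand\Cb{\mathbb{C}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Exp{\mathbb{E}}
\newcommand\ind{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\weak{\rightsquigarrow}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of weighted weak convergence\\ of the empirical copula process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many rank statistics can be analyzed through the empirical copula process,
provided the process is controlled near the boundary of the unit cube.
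Berghaus, B\"ucher and Volgushev obtained such control by proving weak
convergence in weighted supremum distances for exponentially alpha-mixing time
series. We give a short proof of their theorem in its full generality. It rests
on one H\"older bound for the ordinary empirical process and on one pathwise
inequality, which serves for the interior and for all parts of the boundary. No
results on weighted empirical or quantile processes are used. The argument also
yields a rate for the weighted remainder, and it removes an assumption from the
abstract version of the theorem.
\end{abstract}

\section{Introduction}

Limit theorems for empirical processes are usually stated for the supremum
distance, but many statistical functionals are not continuous in that distance.
For instance, rank-based estimation of a Pickands dependence function leads to
the map $f\mapsto\int_0^1 f(t^{s},t^{1-s})\,t^{-1}\,\mathrm dt$, evaluated at
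the empirical copula process $\hat\Cb_n$ \citep{GS09}. To handle such a map, one
wants the convergence to persist after division by a weight which vanishes on
the boundary.

Without weights, the asymptotics of $\hat\Cb_n$ are well understood, see
\cite{FRW04}, \cite{Seg12} and \cite{BV13}. For the ordinary empirical process,
weighted results can be found in \cite{SW86} for independent data, in
\cite{SY96} for univariate time series, and in \cite{DKMW26} for multivariate
time series and monotone weights. For $\hat\Cb_n$ itself, weights vanishing on
the lower boundary go back to \cite{Rus76}. The result for weights which also
vanish on the relevant part of the upper boundary is Theorem~2.2 of
\cite{BBV17}, henceforth BBV. It has been carried over to the empirical beta
copula by \cite{BS18} and to subsampling by \cite{KS19}. Both papers build on
BBV, whose proof is the only one known to us.

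That proof is long. It passes to a second version of the empirical copula and
cuts the cube into several layers. Lower and upper boundaries are treated
separately, first for the empirical copula process and again for its
linearization $\bar\Cb_n$, and both weighted processes are shown to be
asymptotically equicontinuous. Its inputs include the weighted empirical process
theorem of \cite{SY96}, the weighted quantile process theorem of \cite{CY96},
and cumulant and chaining bounds from \cite{KVDH16}.

The purpose of this paper is to give a proof which needs none of these steps or
inputs. With $\alpha_n$ the ordinary empirical process and $\alpha_{nj}$ its
margins, consider the function of two points
\begin{equation}\label{eq:L}
L_n(v,w)=\alpha_n(v)-\sum_{j=1}^d\dot C_j(w)\,\alpha_{nj}(v_j).
\end{equation}
Then $\bar\Cb_n(u)=L_n(u,u)$, and $\hat\Cb_n(u)$ is nearly equal to $L_n(v,w)$
for some $v,w$ close to $u$. The weight is a power of the distance $g(u)$ from
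$u$ to the nearest of $2d$ faces of the cube, and $L_n$ vanishes if both of its
arguments lie on the same one of these faces. We prove one H\"older-type
inequality for $L_n$. Comparing $(v,w)$ with $(u,u)$ bounds
$\hat\Cb_n(u)-\bar\Cb_n(u)$ by a power of $n^{-1/2}$. Comparing each of the two
pairs with its projection on the nearest face bounds it by a power of $g(u)$.
Both bounds hold on the whole domain, and the smaller one suffices.

Several ingredients are borrowed. The mean value representation of $\hat\Cb_n$
follows the proof of Proposition~3.1 in \cite{Seg12}, and
Lemma~\ref{lem:lip} is a variant of his Lemma~4.3. The H\"older modulus cut off
at scale $1/n$, and its use for controlling ties, are taken from BBV. We bound
this modulus by Kolmogorov's dyadic chaining and by the largest-gap moment
argument of \cite{DP83}, see also \cite{AP94} and \cite{DL99}. All of these
steps are proved here. Apart from basic weak convergence theory, we only quote
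the covariance inequality and the central limit theorem for bounded mixing
variables.

Section~\ref{sec:main} fixes the notation and states the theorem. The proof is
given in Section~\ref{sec:proofs}, with two elementary lemmas collected in
Section~\ref{sec:aux}. For statistical applications we refer to Section~3 of BBV.

\section{Weighted empirical copula processes}\label{sec:main}

Let $d\ge2$, and let $X_i=(X_{i1},\dots,X_{id})$, $i\in\Z$, be a strictly
stationary sequence with continuous marginal distribution functions
$F_1,\dots,F_d$. Put $U_{ij}=F_j(X_{ij})$. The copula $C$ is the distribution
function of $U_i=(U_{i1},\dots,U_{id})$. With $F_{nj}$ the empirical
distribution function of $X_{1j},\dots,X_{nj}$, put
$\hat U_{ij}=\frac n{n+1}F_{nj}(X_{ij})$. Ties are allowed. For $u\in[0,1]^d$,
define
\begin{align*}
\hat C_n(u)&=\frac1n\sum_{i=1}^n\ind(\hat U_i\le u), &
\hat\Cb_n&=\sqrt n\,(\hat C_n-C),\\
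G_n(u)&=\frac1n\sum_{i=1}^n\ind(U_i\le u), &
\alpha_n&=\sqrt n\,(G_n-C).
\end{align*}
Write $u^{(j)}=(1,\dots,1,u_j,1,\dots,1)$, $G_{nj}(u_j)=G_n(u^{(j)})$ and
$\alpha_{nj}(u_j)=\alpha_n(u^{(j)})$. The weights are given by
\[
g(u)=\min_{1\le k\le d}\Big\{u_k\wedge\max_{j\ne k}(1-u_j)\Big\},\qquad
g_\omega=g^\omega,\qquad \tilde g_\omega=g_\omega+\ind(g=0).
\]
The smoothness assumption is the one used by \cite{Seg12} and BBV.

\begin{condition}\label{cond:smooth}
Let $V_j=\{u\in[0,1]^d:0<u_j<1\}$. For all $j,k\in\{1,\dots,d\}$, the derivative
$\dot C_j=\partial C/\partial u_j$ exists and is continuous on $V_j$, and
$\ddot C_{jk}=\partial^2C/\partial u_j\partial u_k$ exists and is continuous on
$V_j\cap V_k$. For some constant $K$,
\[
|\ddot C_{jk}(u)|\le K\min\Big\{\frac1{u_j(1-u_j)},\frac1{u_k(1-u_k)}\Big\},
\qquad u\in V_j\cap V_k.
\]
\end{condition}

If $u_j\in\{0,1\}$, then $\dot C_j(u)$ denotes the upper limit of the one-sided
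difference quotients. Since $C$ is monotone and
$|C(x)-C(y)|\le\sum_j|x_j-y_j|$, we have $0\le\dot C_j\le1$ everywhere. The
mixing coefficient $\alpha^{[X]}(k)$ is the supremum of
$|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over $A\in\sigma(X_i:i\le0)$ and
$B\in\sigma(X_i:i\ge k)$. Weak convergence is understood as in \cite{VW96}, and
probabilities are outer probabilities where necessary.

\begin{theorem}[BBV, Theorem 2.2]\label{thm:main}
Assume Condition~\ref{cond:smooth}, and let $\alpha^{[X]}(k)=O(a^k)$ for some
$a\in(0,1)$. Put
$\bar\Cb_n(u)=\alpha_n(u)-\sum_{j=1}^d\dot C_j(u)\alpha_n(u^{(j)})$. Then, for
all $c\in(0,1)$ and $\omega\in(0,1/2)$,
\[
\sup_{u\in[c/n,\,1-c/n]^d}
\frac{|\hat\Cb_n(u)-\bar\Cb_n(u)|}{g_\omega(u)}=o_P(1),
\]
and $\bar\Cb_n/\tilde g_\omega\weak\Cb_C/\tilde g_\omega$ in
$(\ell^\infty([0,1]^d),\|\cdot\|_\infty)$. Here
\begin{equation}\label{eq:limit}
\Cb_C(u)=\alpha_C(u)-\sum_{j=1}^d\dot C_j(u)\,\alpha_C(u^{(j)}),
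\end{equation}
and $\alpha_C$ is a tight centered Gaussian process with
\begin{equation}\label{eq:cov}
\Cov\{\alpha_C(u),\alpha_C(v)\}
=\sum_{i\in\Z}\Cov\{\ind(U_0\le u),\ind(U_i\le v)\}.
\end{equation}
\end{theorem}

The proof shows that the supremum is $O_P(n^{-\kappa})$ for every
$\kappa<1/4-\omega/2$. This remains true on the larger set $\{g\ge c/n\}$, which
is the domain used by \cite{BS18}.

\section{Proofs}\label{sec:proofs}

Throughout, $|\cdot|$ is the maximum norm, and all points lie in $[0,1]^d$. The
symbol $\lesssim$ hides a nonrandom factor which depends only on $d$, $K$, $c$,
the mixing coefficients and the exponents that have been fixed. Almost surely,
$0<U_{ij}<1$ and $X_{ij}=F_j^-(U_{ij})$ for all $i,j$, where $F_j^-$ is the
quantile function. We discard the exceptional null set. Then
$\alpha_{nj}(0)=\alpha_{nj}(1)=0$ and $\hat U_{ij}=\frac n{n+1}G_{nj}(U_{ij})$.

\subsection{Proof of Theorem~\ref{thm:main}}

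Serial dependence enters only through two properties of $\alpha_n$.

\begin{condition}\label{cond:holder}
There is $\theta\in(0,1/2]$ such that, for every $\mu\in(0,\theta)$,
\[
H_n=H_n(\mu):=\sup_{x,y}\frac{|\alpha_n(x)-\alpha_n(y)|}{(|x-y|+1/n)^\mu}=O_P(1).
\]
\end{condition}

\begin{condition}\label{cond:weak}
We have $\alpha_n\weak\alpha_C$ in $\ell^\infty([0,1]^d)$ for a tight process
$\alpha_C$.
\end{condition}

\begin{prop}\label{prop:mix}
If $\alpha^{[X]}(k)=O(a^k)$ for some $a\in(0,1)$, then
Condition~\ref{cond:holder} holds with $\theta=1/2$, and
Condition~\ref{cond:weak} holds with a centered Gaussian limit satisfying
\eqref{eq:cov}.
\end{prop}

\begin{theorem}\label{thm:general}
Assume Conditions~\ref{cond:smooth} and~\ref{cond:holder}. Let $c\in(0,1)$ and
$0<\omega<\lambda<\frac\theta{2(1-\theta)}$. Then
\begin{equation}\label{eq:rate}
\sup_{u:\,g(u)\ge c/n}\frac{|\hat\Cb_n(u)-\bar\Cb_n(u)|}{g_\omega(u)}
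=O_P\big(n^{-(\lambda-\omega)/2}\big).
\end{equation}
If Condition~\ref{cond:weak} holds as well, then
$\bar\Cb_n/\tilde g_\omega\weak\Cb_C/\tilde g_\omega$ in $\ell^\infty([0,1]^d)$,
with $\Cb_C$ given by \eqref{eq:limit}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:mix}, Theorem~\ref{thm:general} applies with
$\theta=1/2$ and any $\lambda\in(\omega,1/2)$. On $[c/n,1-c/n]^d$ we have
$g\ge c/n$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:general} also contains the abstract Theorem~4.5 of BBV. Let
$H_{n,\delta}$ be the supremum defining $H_n$, restricted to $|x-y|\le\delta$.
Their Condition~4.1 says that $H_{n,\delta_n}=o_P(1)$ whenever $\delta_n\to0$
and $\mu\in(0,\theta_1)$. Cutting a segment into $k$ equal parts gives
$H_n\le kH_{n,1/k}$. Hence $H_n=o_P(k_n)$ for all integer sequences
$k_n\to\infty$, which means that $H_n=O_P(1)$. So we may take $\theta=\theta_1$.
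Their Condition~4.3 on weighted empirical and quantile processes can therefore
be dropped, together with the two restrictions it places on $\omega$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:mix}}

We use two classical facts \citep[Theorems 17.2.1 and 18.5.4]{IL71}.
\begin{itemize}
\item[(F1)] If $r\ge1$, and if $\xi$ and $\eta$ are bounded by $1$ in absolute
value and measurable with respect to $\sigma(X_i:i\le t)$ and
$\sigma(X_i:i\ge t+r)$, respectively, then
$|\Cov(\xi,\eta)|\le4\alpha^{[X]}(r)$.
\item[(F2)] If $\sum_k\alpha^{[X]}(k)<\infty$ and $\xi_i=f(X_i)$ is bounded and
centered, then $\sigma^2=\sum_{i\in\Z}\Cov(\xi_0,\xi_i)$ converges and
$n^{-1/2}\sum_{i=1}^n\xi_i\weak N(0,\sigma^2)$. (For $\sigma^2=0$, this follows
from Chebyshev's inequality.)
\end{itemize}

\begin{lemma}\label{lem:moment}
Let $\nu\in(0,1/2)$ and let $p\ge2$ be an even integer. Under the assumption of
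Proposition~\ref{prop:mix}, for $\delta\in[1/n,1]$ and $|x-y|\le\delta$,
\[
\Exp|\alpha_n(x)-\alpha_n(y)|^p\lesssim\delta^{\nu p}.
\]
\end{lemma}

\begin{proof}
The variables $Y_i=\frac12\{\ind(U_i\le x)-\ind(U_i\le y)-C(x)+C(y)\}$ are
centered, with $|Y_i|\le1$ and $\Exp|Y_i|\le d\delta$. Put
$s=n\delta^{2\nu}\ge1$ and
\[
A_q=\sum_{1\le i_1\le\dots\le i_q\le n}|\Exp(Y_{i_1}\cdots Y_{i_q})|.
\]
For $q\ge2$, cut each tuple at the first of its largest gaps, say
$r=i_{l+1}-i_l\ge0$. The covariance of $Y_{i_1}\cdots Y_{i_l}$ and
$Y_{i_{l+1}}\cdots Y_{i_q}$ is at most $2d\delta$ in absolute value. Together
with (F1), this bounds it by a constant times
$\delta\wedge a^r\le\delta^{2\nu}a^{(1-2\nu)r}$. At most $n(r+1)^{q-1}$ tuples
have largest gap $r$. Therefore
\[
A_q\lesssim\sum_{l=1}^{q-1}A_lA_{q-l}+s\sum_{r\ge0}(r+1)^{q-1}a^{(1-2\nu)r}.
\]
The series converges, $A_1=0$ and $s\le s^{q/2}$, so induction gives
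$A_q\lesssim s^{q/2}$. The moment in question is at most $2^pp!\,n^{-p/2}A_p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Given $\mu\in(0,1/2)$, choose $\nu$ and an even $p$ with $\mu+d/p<\nu<1/2$. Let
$2^m\le n<2^{m+1}$. For $0\le k\le m$, let $\Delta_k$ be the maximum of
$|\alpha_n(x)-\alpha_n(y)|$ over all $x,y$ in the grid
$D_k=(2^{-k}\Z\cap[0,1])^d$ with $|x-y|\le2^{-k}$. There are at most $6^d2^{kd}$
such pairs, so Lemma~\ref{lem:moment} gives
$\Exp\Delta_k\le(\Exp\Delta_k^p)^{1/p}\lesssim2^{k(d/p-\nu)}$. Hence
\[
W_n=1+\sum_{k=0}^m2^{k\mu}\Delta_k\qquad\text{satisfies}\qquad\Exp W_n\lesssim1.
\]
Let $[x]_k$ be $x$ rounded down to $D_k$ in each coordinate, and let $x^+$ be
$x$ rounded up to $D_m$. Since $G_n([x]_m)\le G_n(x)\le G_n(x^+)$ and $C$ is
Lipschitz,
\[
|\alpha_n(x)-\alpha_n([x]_m)|\le\Delta_m+d\sqrt n\,2^{-m}\lesssim W_n2^{-m\mu}.
\]
Also $|\alpha_n([x]_l)-\alpha_n([x]_{l-1})|\le\Delta_l\le W_n2^{-l\mu}$ for
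$1\le l\le m$. Summing, we get
$|\alpha_n(x)-\alpha_n([x]_k)|\lesssim W_n2^{-k\mu}$ for all $k\le m$. Given $x$
and $y$, take the largest $k\le m$ with $|x-y|\le2^{-k}$. Then
$|[x]_k-[y]_k|\le2^{-k}\le2(|x-y|+1/n)$, and so
\[
|\alpha_n(x)-\alpha_n(y)|\lesssim W_n2^{-k\mu}+\Delta_k
\lesssim W_n(|x-y|+1/n)^\mu.
\]
This proves Condition~\ref{cond:holder}. In particular, $\alpha_n$ is
asymptotically uniformly equicontinuous in probability. By (F2) and the
Cram\'er--Wold device, its finite-dimensional distributions converge to centered
normal laws with covariance \eqref{eq:cov}. These two properties imply
Condition~\ref{cond:weak} \citep[Theorems 1.5.4 and 1.5.7]{VW96}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Fix $\mu\in(0,\theta)$ with $\lambda<\frac\mu{2(1-\mu)}$, and note that
$\lambda<\mu<1/2$. Put $\rho(t)=t(1-t)$, which is $1$-Lipschitz on $[0,1]$. Call
$y$ a \emph{projection} of $x$ if $y_j\in\{0,x_j,1\}$ for every $j$. By
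Condition~\ref{cond:holder} and Lemma~\ref{lem:proj}, there are random variables
$M_n=O_P(1)$ such that
\begin{equation}\label{eq:holder}
|\alpha_n(x)-\alpha_n(y)|\le
\begin{cases}
M_n(|x-y|+1/n)^\mu&\text{for all }x,y,\\
M_n|x-y|^\mu&\text{if $y$ is a projection of $x$.}
\end{cases}
\end{equation}
As $\alpha_{nj}$ vanishes at $0$ and $1$, the second line gives
\begin{equation}\label{eq:margin}
|\alpha_{nj}(t)|\le M_n\{t\wedge(1-t)\}^\mu\le2M_n\rho(t)^\mu,\qquad t\in[0,1].
\end{equation}

Let $\Pi$ consist of the following $2d$ maps: for each $k$, the map which
replaces $x_k$ by $0$, and the map $x\mapsto x^{(k)}$. With $L_n$ as in
\eqref{eq:L}, we have
\begin{equation}\label{eq:faces}
g(u)=\min_{\pi\in\Pi}|u-\pi u|,\qquad
L_n(\pi v,\pi w)=0\quad\text{for all $\pi\in\Pi$ and all $v,w$.}
\end{equation}
The first identity restates the definition of $g$. For the second, if $\pi$ sets
the $k$th coordinate to $0$, then $\alpha_n(\pi v)=\alpha_{nk}(0)=0$ and
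$\dot C_j(\pi w)=0$ for $j\ne k$. If $\pi x=x^{(k)}$, then
$\alpha_n(\pi v)=\alpha_{nk}(v_k)$, $\dot C_k(\pi w)=1$ and $\alpha_{nj}(1)=0$
for $j\ne k$.

We need two lemmas, both of which hold path by path. The first is the H\"older
inequality for $L_n$, and the second relates $L_n$ to $\hat\Cb_n$.

\begin{lemma}\label{lem:key}
Let $\eps\ge0$, and let $\rho(v_j)\le2\rho(w_j)+\eps$ for all $j$. If
$\eps\ge1/n$, or if $v'$ is a projection of $v$, then, for every $w'$,
\[
|L_n(v,w)-L_n(v',w')|\lesssim M_n\big(|v-v'|+|w-w'|+\eps\big)^\mu.
\]
\end{lemma}

\begin{lemma}\label{lem:rep}
Let $\eps\in[1/n,1]$, and suppose that $6M_n\le\sqrt n\,\eps^{1-\mu}$. For every
$u$ there are a point $v$ and a point $w$ on the closed segment $S$ from $u$ to
$v$ such that
\begin{gather}
|\hat\Cb_n(u)-L_n(v,w)|\le dM_nn^{-\mu},\label{eq:rep}\\
|v_j-u_j|\le\sqrt\eps\wedge\{\rho(x_j)+\eps\}
\qquad\text{for all $x\in S$ and all $j$.}\label{eq:close}
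\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Given $u$, choose $\pi\in\Pi$ with $|u-\pi u|=g(u)$. By \eqref{eq:faces} and
Lemma~\ref{lem:key} with $\eps=0$,
\begin{equation}\label{eq:one}
|\bar\Cb_n(u)|=|L_n(u,u)-L_n(\pi u,\pi u)|\lesssim M_ng(u)^\mu.
\end{equation}
Now let $\eps=n^{-\lambda/\mu}\in[1/n,1]$. By the choice of $\mu$, we have
$\sqrt n\,\eps^{1-\mu}\to\infty$. So Lemma~\ref{lem:rep} applies on an event
which does not depend on $u$ and whose probability tends to one. On this event,
take $v$ and $w$ from that lemma. By \eqref{eq:close} with $x=w$, we have
$\rho(v_j)\le\rho(w_j)+|v_j-u_j|\le2\rho(w_j)+\eps$, as required in
Lemma~\ref{lem:key}. Since $|w-u|\le|v-u|\le\sqrt\eps$, we obtain
\begin{equation}\label{eq:two}
|L_n(v,w)-\bar\Cb_n(u)|=|L_n(v,w)-L_n(u,u)|
\lesssim M_n\eps^{\mu/2}=M_nn^{-\lambda/2}.
\end{equation}
If $\pi$ sets the $j$th coordinate to $0$ or $1$, then $\rho(u_j)\le g(u)$, and
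\eqref{eq:close} with $x=u$ gives $|v_j-u_j|\le g(u)+\eps$. Hence $|v-\pi v|$
and $|w-\pi w|$ are at most $2g(u)+\eps$. A third use of Lemma~\ref{lem:key}
yields
\begin{equation}\label{eq:three}
|L_n(v,w)|=|L_n(v,w)-L_n(\pi v,\pi w)|\lesssim M_n\{g(u)^\mu+n^{-\lambda}\}.
\end{equation}
Let $g(u)\ge c/n$. Then the right-hand sides of \eqref{eq:rep}, \eqref{eq:one}
and \eqref{eq:three} are $\lesssim M_ng(u)^\lambda$, while those of
\eqref{eq:rep} and \eqref{eq:two} are $\lesssim M_nn^{-\lambda/2}$. Therefore
\[
|\hat\Cb_n(u)-\bar\Cb_n(u)|\lesssim M_n\{g(u)\wedge n^{-1/2}\}^\lambda
\le M_n\,g_\omega(u)\,n^{-(\lambda-\omega)/2},
\]
which proves \eqref{eq:rate}.

Now assume Condition~\ref{cond:weak}. Then $\bar\Cb_n\weak\Cb_C$, because
$\bar\Cb_n$ is the image of $\alpha_n$ under a fixed bounded linear map. For
$R>0$, consider the closed set
$B_R=\{f\in\ell^\infty([0,1]^d):|f|\le Rg^\mu\}$. The map $Tf=f/\tilde g_\omega$
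is continuous from $B_R$ to $\ell^\infty([0,1]^d)$, since
\[
\|Tf_1-Tf_2\|_\infty\le(2R)^{\omega/\mu}\|f_1-f_2\|_\infty^{1-\omega/\mu},
\qquad f_1,f_2\in B_R.
\]
By \eqref{eq:one}, which holds for all $u$, the quantity
$\eta_R=\limsup_n\Prob(\bar\Cb_n\notin B_R)$ tends to $0$ as $R\to\infty$. The
portmanteau theorem \citep[Theorem~1.3.4]{VW96} gives
$\Prob(\Cb_C\in B_R)\ge1-\eta_R$, so $T\Cb_C$ is an almost surely defined Borel
element of $\ell^\infty([0,1]^d)$. If $F$ is closed, then so is
$F_R=\{f\in B_R:Tf\in F\}$, whence
\[
\limsup_n\Prob(T\bar\Cb_n\in F)\le\Prob(\Cb_C\in F_R)+\eta_R
\le\Prob(T\Cb_C\in F)+\eta_R.
\]
Letting $R\to\infty$ shows that $T\bar\Cb_n\weak T\Cb_C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $b_j=|\dot C_j(w)-\dot C_j(w')|\le1$. Since $0\le\dot C_j(w')\le1$, the
left-hand side is at most
\[
|\alpha_n(v)-\alpha_n(v')|+\sum_{j=1}^d|\alpha_{nj}(v_j)-\alpha_{nj}(v'_j)|
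+\sum_{j=1}^db_j|\alpha_{nj}(v_j)|.
\]
Each of the first $d+1$ terms is at most $M_n(|v-v'|+\eps)^\mu$. This follows
from the first line of \eqref{eq:holder} if $\eps\ge1/n$, and from the second if
$v'$ is a projection of $v$. For the other terms, we use \eqref{eq:margin}, the
inequality $b_j\le b_j^\mu$ and the hypothesis to get
\[
b_j|\alpha_{nj}(v_j)|\le2M_n\{b_j\rho(v_j)\}^\mu
\le2M_n\{2b_j\rho(w_j)+\eps\}^\mu.
\]
Finally, $b_j\rho(w_j)\lesssim|w-w'|$ by Lemma~\ref{lem:lip}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $v_j=\max\{U_{ij}:1\le i\le n,\ \hat U_{ij}\le u_j\}$, with
$\max\emptyset=0$. As $\hat U_{ij}=\frac n{n+1}G_{nj}(U_{ij})$ is a
nondecreasing function of $U_{ij}$, we have $\hat U_{ij}\le u_j$ if and only if
$U_{ij}\le v_j$. Thus $\hat C_n(u)=G_n(v)$.

By construction, $G_{nj}(v_j)\le u_j+1/n$. Moreover, either $G_{nj}(v_j)=1$, or
the next jump of $G_{nj}$ takes it above $u_j$. So $|G_{nj}(v_j)-u_j|$ is at
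most the largest jump of $G_{nj}$, which is at least $1/n$. The jumps of
$\sqrt n\,G_{nj}$ are those of $\alpha_{nj}$, and by \eqref{eq:holder} these do
not exceed $M_nn^{-\mu}$. Hence
\begin{equation}\label{eq:inverse}
|\sqrt n(v_j-u_j)+\alpha_{nj}(v_j)|=\sqrt n\,|G_{nj}(v_j)-u_j|\le M_nn^{-\mu}.
\end{equation}
The function $t\mapsto C(u+t(v-u))$ is continuous on $[0,1]$. It is
differentiable for $0<t<1$, because every coordinate which depends on $t$ then
lies in $(0,1)$. The mean value theorem provides $w\in S$ with
\[
\hat\Cb_n(u)=\alpha_n(v)+\sqrt n\{C(v)-C(u)\}
=\alpha_n(v)+\sum_{j=1}^d\dot C_j(w)\sqrt n(v_j-u_j).
\]
Together with \eqref{eq:inverse}, this proves \eqref{eq:rep}.

Next, \eqref{eq:margin} and \eqref{eq:inverse} give
$\sqrt n|v_j-u_j|\le3M_n\{\rho(v_j)+\eps\}^\mu$. By the assumption on $M_n$,
\[
2|v_j-u_j|\le\eps^{1-\mu}\{\rho(v_j)+\eps\}^\mu.
\]
The right-hand side is at most $2\eps^{1-\mu}\le2\sqrt\eps$. It is also at most
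$\rho(v_j)+\eps\le\rho(x_j)+|v_j-u_j|+\eps$ for every $x\in S$. These two bounds
yield \eqref{eq:close}.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

The first lemma uses the familiar fact that a boundary strip of width much
smaller than $1/n$ is unlikely to contain an observation.

\begin{lemma}\label{lem:proj}
Let $\mu\in(0,1/2)$ and $H_n=H_n(\mu)=O_P(1)$. There are random variables
$M_n\ge H_n$ with $M_n=O_P(1)$ such that
$|\alpha_n(x)-\alpha_n(y)|\le M_n|x-y|^\mu$ whenever $y_j\in\{0,x_j,1\}$ for all
$j$.
\end{lemma}

\begin{proof}
Let $\tau_n$ be the minimum of $1/n$ and of all $U_{ij}$ and $1-U_{ij}$ with
$1\le i\le n$ and $1\le j\le d$. A union bound gives $\Prob(n\tau_n<t)\le2dt$
for $t\in(0,1)$. Hence $M_n=d+2H_n/(n\tau_n)$ is $O_P(1)$, and $M_n\ge H_n$. Put
$h=|x-y|$. If $h\ge\tau_n$, then $h+1/n\le2h/(n\tau_n)$, and the claim follows
from the definition of $H_n$. If $h<\tau_n$, then
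$\ind(U_{ij}\le x_j)=\ind(U_{ij}\le y_j)$ for all these $i,j$. So
$G_n(x)=G_n(y)$, and
$|\alpha_n(x)-\alpha_n(y)|\le d\sqrt n\,h\le d\sqrt h\le M_nh^\mu$.
\end{proof}

\begin{lemma}\label{lem:lip}
Under Condition~\ref{cond:smooth}, for all $x,y\in[0,1]^d$ and all $j$,
\[
\rho(x_j)\,|\dot C_j(x)-\dot C_j(y)|\le(dK+2)\,|x-y|.
\]
\end{lemma}

\begin{proof}
The function $\phi(x)=\rho(x_j)\dot C_j(x)$ is continuous on $[0,1]^d$, because
$\dot C_j$ is bounded, $\dot C_j$ is continuous on $V_j$, and
$\rho(0)=\rho(1)=0$. On $(0,1)^d$ it is continuously differentiable, with
$|\partial\phi/\partial x_k|\le K+\ind(k=j)$. So $\phi$ is Lipschitz on
$[0,1]^d$ with constant $dK+1$. The claim follows from
\[
\rho(x_j)\{\dot C_j(x)-\dot C_j(y)\}
=\phi(x)-\phi(y)+\{\rho(y_j)-\rho(x_j)\}\dot C_j(y).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Andrews and Pollard(1994)]{AP94}
Andrews, D.~W.~K. and D.~Pollard (1994). An introduction to functional central
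limit theorems for dependent stochastic processes.
\emph{Internat. Statist. Rev.} 62, 119--132.

\bibitem[Berghaus et~al.(2017)]{BBV17}
Berghaus, B., A.~B\"ucher, and S.~Volgushev (2017). Weak convergence of the
empirical copula process with respect to weighted metrics. \emph{Bernoulli} 23,
743--772. Statement numbers refer to arXiv:1411.5888.

\bibitem[Berghaus and Segers(2018)]{BS18}
Berghaus, B. and J.~Segers (2018). Weak convergence of the weighted empirical
beta copula process. \emph{J. Multivariate Anal.} 166, 266--281.

\bibitem[B\"ucher and Volgushev(2013)]{BV13}
B\"ucher, A. and S.~Volgushev (2013). Empirical and sequential empirical copula
processes under serial dependence. \emph{J. Multivariate Anal.} 119, 61--70.

\bibitem[Cs\"org\H{o} and Yu(1996)]{CY96}
Cs\"org\H{o}, M. and H.~Yu (1996). Weak approximations for quantile processes of
stationary sequences. \emph{Canad. J. Statist.} 24, 403--430.

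\bibitem[Dedecker et~al.(2026)]{DKMW26}
Dedecker, J., M.~Kroll, F.~Merlev\`ede, and M.~Wendler (2026). The empirical
process of strongly mixing data. arXiv:2612.26461.

\bibitem[Doukhan and Louhichi(1999)]{DL99}
Doukhan, P. and S.~Louhichi (1999). A new weak dependence condition and
applications to moment inequalities. \emph{Stochastic Process. Appl.} 84,
313--342.

\bibitem[Doukhan and Portal(1983)]{DP83}
Doukhan, P. and F.~Portal (1983). Moments de variables al\'eatoires
m\'elangeantes. \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 297, 129--132.

\bibitem[Fermanian et~al.(2004)]{FRW04}
Fermanian, J.-D., D.~Radulovi\'c, and M.~Wegkamp (2004). Weak convergence of
empirical copula processes. \emph{Bernoulli} 10, 847--860.

\bibitem[Genest and Segers(2009)]{GS09}
Genest, C. and J.~Segers (2009). Rank-based inference for bivariate
extreme-value copulas. \emph{Ann. Statist.} 37, 2990--3022.

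\bibitem[Ibragimov and Linnik(1971)]{IL71}
Ibragimov, I.~A. and Yu.~V. Linnik (1971). \emph{Independent and Stationary
Sequences of Random Variables}. Groningen: Wolters-Noordhoff.

\bibitem[Kley et~al.(2016)]{KVDH16}
Kley, T., S.~Volgushev, H.~Dette, and M.~Hallin (2016). Quantile spectral
processes: asymptotic analysis and inference. \emph{Bernoulli} 22, 1770--1807.

\bibitem[Kojadinovic and Stemikovskaya(2019)]{KS19}
Kojadinovic, I. and K.~Stemikovskaya (2019). Subsampling (weighted smooth)
empirical copula processes. \emph{J. Multivariate Anal.} 173, 704--723.

\bibitem[R\"uschendorf(1976)]{Rus76}
R\"uschendorf, L. (1976). Asymptotic distributions of multivariate rank order
statistics. \emph{Ann. Statist.} 4, 912--923.

\bibitem[Segers(2012)]{Seg12}
Segers, J. (2012). Asymptotics of empirical copula processes under
non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.

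\bibitem[Shao and Yu(1996)]{SY96}
Shao, Q.-M. and H.~Yu (1996). Weak convergence for weighted empirical processes
of dependent sequences. \emph{Ann. Probab.} 24, 2098--2127.

\bibitem[Shorack and Wellner(1986)]{SW86}
Shorack, G.~R. and J.~A. Wellner (1986). \emph{Empirical Processes with
Applications to Statistics}. New York: Wiley.

\bibitem[van~der Vaart and Wellner(1996)]{VW96}
van~der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and
Empirical Processes}. New York: Springer.

\end{thebibliography}

\end{document}
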